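\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{Def}[teor]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\s}{\sigma}
\newcommand{\ds}{\dot\sigma}
\newcommand{\TT}{\mathcal T}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Correlations in the ISP]{On replica symmetry and the law of correlations\\ in the independent set problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the independent set problem, with soft or hard constraints, on the Erd\H{o}s--R\'enyi graph with $N$ vertices and mean degree $\gamma>1$. We show that the covariance of two given spins is of order $N^{-1/\alpha}$, where $\alpha\in(0,2)$ is determined by the cavity equation, and that the rescaled covariances converge jointly to mixtures of symmetric $\alpha$-stable laws. This holds whenever the model is replica symmetric at a polynomial rate, and its cavity fixpoint is nondegenerate and satisfies the de Almeida--Thouless condition. We prove these conditions in two regions. One is $\gamma(e^\beta-1)^2\le1/2$, with arbitrary field. The other covers every fixed $\beta\in(0,\infty]$ at large $\gamma$, with nonnegative fields up to an explicit multiple of $\log\gamma$; for hard constraints it reaches any fixed fraction, less than one, of the maximal density. Under the same conditions, the classical $1/N$ decoupling estimate holds if and only if $\alpha<1$. It fails throughout the second region.
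\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The independent set problem (ISP) concerns large sets of pairwise non-adjacent vertices in a graph. On sparse random graphs, its statistical mechanics starts from one prediction: as long as replica symmetry is unbroken, two typical vertices are occupied nearly independently. {\it How nearly, and what is the law of the dependence that remains?}

Let $G$ be the Erd\H{o}s--R\'enyi graph on $[N]=\{1,\dots,N\}$ with edge probability $p=\gamma/N$. We assume $\gamma>1$ throughout. For $\beta\in(0,\infty]$ and $h\in\R$, put $\theta=1-e^{-\beta}$ and $\lambda=e^h$. The Gibbs measure on $\{0,1\}^N$ is
\begin{equation}
\mathcal G(\s)=\frac1{\mathcal Z}\,\lambda^{\sum_i\s_i}\prod_{ij\in G}(1-\theta\s_i\s_j).
\end{equation}
An edge with two occupied ends costs $\beta$, and $\beta=\infty$ is the hard-core model. We write $\la\cdot\ra$ for the Gibbs average over one or several replicas, $\E$ for the average over the graph, and
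\[
m_i=\la\s_i\ra,\qquad\ds_i=\s_i-m_i,\qquad M(A)=\Big\la\prod_{i\in A}\ds_i\Big\ra,\qquad c_{ij}=M(\{i,j\}).
\]

Kistler and Schmidt \cite{KS} adapted Talagrand's cavity method \cite{T} to this model. They proved that $\E|c_{12}|=O(1/N)$, and computed the free energy, when $h\ge0$ and
\begin{equation}\label{ks}
7(\gamma+\gamma^3)(e^{2\beta}-1)\exp\big(\gamma(e^{2\beta}-1)\big)<1 .
\end{equation}
They expected \eqref{ks} to be a very small part of the replica symmetry phase. They also warned that the interpolation methods which reach lower temperatures may lose quantities finer than the free energy. The M\'ezard--Parisi formula for the free energy has since been proved for classes of diluted models \cite{O,P}. Our subject is the extent of the phase, and those finer quantities.

The general theory of replica symmetry in diluted models \cite{T,BCS} requires $\gamma\beta=O(1)$ or a subcritical graph. Coja-Oghlan and Perkins \cite{CP} derive the cavity equations from the assumption that $c_{12}\to0$. Rapid mixing is known at $\beta=O(\gamma^{-1/2})$ for couplings with random signs \cite{LMRW}, and beyond tree uniqueness for the antiferromagnetic Potts and hard-core models, the latter up to $\lambda=O(\gamma^{-1/2})$ \cite{S}. Finer results are available when all magnetizations are asymptotically equal and annealed computations are accurate, see e.g. \cite{GT,CWZ}. Correlations at a given distance on a tree have been studied in physics \cite{MPR}. We know of no limit law for the correlation of two typical spins in a diluted model with random magnetizations.

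We prove such a law, and we establish replica symmetry far beyond \eqref{ks}. Heuristically, $c_{12}$ is an alternating sum over the paths from $1$ to $2$, dominated by the heaviest ones, much as in first passage percolation \cite{BHH}. But the weight of a path depends on the whole graph through the magnetizations, and the couplings have no random signs to produce cancellations. We therefore do not sum over paths. We add one spin, obtain an approximate distributional equation for the correlations, and classify its solutions. The scale is then fixed by a finite volume version of Goldie's identity from implicit renewal theory \cite{G}.

\section{Main results}

\subsection{The phase of replica symmetry}

It is convenient to replace $m_i$ by $t_i=-\log(1-\theta m_i)$. Since $m_i\le\lambda/(1+\lambda)$, these variables lie in $I=[0,\min\{\beta,\log(2+\lambda)\}]$. For $u\ge0$ and $R=\lambda e^{-u}$, set
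\[
\psi(u)=\log\frac{1+R}{1+(1-\theta)R},\qquad w(u)=-\psi'(u)=\frac{\theta R}{(1+R)(1+(1-\theta)R)} .
\]
We will often use that
\begin{equation}\label{w}
0<w\le\bar w:=\lambda/(1+\lambda)<1,\qquad|(\log w)'|\le1 .
\end{equation}

Attach a new vertex to some old ones. If the old spins were independent, the new value of $t$ would be $\psi$ evaluated at the sum of the old values. This leads to the operator of \cite{KS}, which in our coordinates is
\[
T\nu=\mathcal L\big(\psi(S)\big),\qquad S=\sum_{a\le r}t_a .
\]
Here $r$ is Poisson$(\gamma)$ and the $t_a$ have law $\nu$, all independent. Given a fixpoint $\nu=T\nu$, the propagation of small perturbations is described by
\[
K_sf(t)=\gamma\,\E\big[w(t+S)^sf(\psi(t+S))\big],\qquad t\in I .
\]

\begin{prop}\label{transfer}
For $s\ge0$, the spectral radius $\rho(s)$ of $K_s$ on $C(I)$ is an eigenvalue with a strictly positive Lipschitz eigenfunction $\varphi_s$. The function $\rho$ is continuous and decreases strictly from $\gamma$ to $0$. In particular there is a unique $\alpha>0$ with $\rho(\alpha)=1$.
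\end{prop}

Write $\Av_i$ for the average over sites, and $d$ for the Monge--Kantorovich distance. Let $\nu_N=\Av_i\delta_{t_i}$, and let $Q=\Av_i\ds_i^1\ds_i^2$ be the centered overlap.

\begin{Def}\label{strict}
The point $(\beta,h,\gamma)$ is \emph{strictly replica symmetric} if there are a fixpoint $\nu$ of $T$ and $\delta\in(0,1)$ such that:
\begin{itemize}
\item[a)] $\E\la\mathbf1\{|Q|>N^{-\delta}\}\ra+\PP\big(d(\nu_N,\nu)>N^{-\delta}\big)=O(N^{-n})$ for every $n$;
\item[b)] $\rho(2)<1$, that is, $\alpha<2$;
\item[c)] $1+K_1$ is invertible on the space $\Lip(I)$ of Lipschitz functions.
\end{itemize}
\end{Def}

Condition a) is replica symmetry at some polynomial rate, however poor. Condition b) is the diluted form of the de Almeida--Thouless condition \cite{AT}, and c) says that $\nu$ is a nondegenerate solution of $\nu=T\nu$. We do not claim that these conditions hold at every replica symmetric point. They do hold in two large regions.

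\begin{teor}\label{regions}
The point $(\beta,h,\gamma)$ is strictly replica symmetric in each of the following cases:
\begin{itemize}
\item[(I)] $\gamma(e^\beta-1)^2\le1/2$ and $h\in\R$;
\item[(II)] $\beta\in(0,\infty]$, $\varepsilon>0$, $\gamma\ge\gamma_0(\beta,\varepsilon)$ and $0\le h\le(2/\theta-1-\varepsilon)\log\gamma$.
\end{itemize}
\end{teor}

Region (I) contains \eqref{ks}, and allows $\beta$ of order $\gamma^{-1/2}$ instead of $\gamma^{-3}$. In region (II) the density of occupied sites is asymptotic to $(h+\log\gamma)/(\gamma\theta)$ as $\gamma\to\infty$, see Lemma \ref{apriori}. For hard constraints it thus goes up to $(2-\varepsilon)\log\gamma/\gamma$, while the maximal density is asymptotic to $2\log\gamma/\gamma$ \cite{F}.

\subsection{The law of the correlations}

A covariance is the derivative of a magnetization with respect to the field at another site. Differentiating the cavity recursion suggests the following operator on laws $\pi$ on $I\times\R$:
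\[
\TT\pi=\mathcal L\Big(\psi(S),\,-w(S)\sum_{a\le r}y_a\Big),\qquad S=\sum_{a\le r}t_a,
\]
where the pairs $(t_a,y_a)$ are independent with law $\pi$. We also put
\begin{equation}\label{Gamma}
\Gamma_s(\pi)=\E\Big[\varphi_s(\psi(S))\,w(S)^s\Big(\sum_{a\le r}|y_a|^s-\Big|\sum_{a\le r}y_a\Big|^s\Big)\Big].
\end{equation}
The letter $Z$ always denotes a symmetric stable variable with $\E e^{i\xi Z}=e^{-|\xi|^\alpha}$.

\begin{prop}\label{class}
Let $\nu$ be a fixpoint of $T$ satisfying b) and c).
\begin{itemize}
\item[i)] There is a unique law of a pair $(t,W)$ with $t\sim\nu$, $W\ge0$ and $\E W=1$ such that, with independent copies on the right,
\[
(t,W)\overset{d}=\Big(\psi(S),\,w(S)^\alpha\sum_{a\le r}W_a\Big).
\]
\item[ii)] The fixpoints of $\TT$ with first marginal $\nu$ and $\pi(|y|^{\alpha/2})<\infty$ are exactly the laws $\pi^b=\mathcal L(t,(bW)^{1/\alpha}Z)$, $b\ge0$, with $Z$ independent of $(t,W)$. Moreover $\Gamma_\alpha(\pi^b)>0$ for $b>0$.
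\end{itemize}
\end{prop}

When the weights are independent of the summands, this kind of classification is classical \cite{DL,AM}. Here they are dependent through the $t_a$. We can now state the main result.

\begin{teor}\label{main}
Let $(\beta,h,\gamma)$ be strictly replica symmetric, for instance in region {\rm(I)} or {\rm(II)}. There is a constant $b>0$ such that, for every $k$,
\[
\Big((m_i)_{i\le k},\,(N^{1/\alpha}c_{ij})_{i<j\le k}\Big)\overset{d}\longrightarrow
\Big((X_i)_{i\le k},\,\big((1-\theta X_i)(1-\theta X_j)(bW_iW_j)^{1/\alpha}Z_{ij}\big)_{i<j\le k}\Big).
\]
Here the $(X_i,W_i)$ are copies of $((1-e^{-t})/\theta,W)$, the $Z_{ij}$ are copies of $Z$, and all of them are independent. For every fixed set $A$ with $|A|\ge3$, $N^{1/\alpha}M(A)\to0$ in probability.
\end{teor}

Let $\la\cdot\ra_m$ be the product measure with means $m_i$. For a multilinear function $f$ of finitely many spins, $\la f\ra-\la f\ra_m=\sum_{|A|\ge2}\partial_Af(m)M(A)$. The theorem therefore identifies the leading correction to the product measure.

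\begin{cor}\label{cor}
At a strictly replica symmetric point the following hold.
\begin{itemize}
\item[i)] $\E|c_{12}|^s$ is of exact order $N^{-s/\alpha}$ for $0<s<\alpha$, and of exact order $N^{-1}$ for $\alpha<s\le2$. Moreover $N\E|c_{12}|^\alpha\to\infty$.
\item[ii)] The estimate $\E|\la f\ra-\la f\ra_m|=O(1/N)$ holds for every function $f$ of finitely many spins if and only if $\alpha<1$.
\item[iii)] One has $\alpha<1$ under \eqref{ks}, and $\alpha>1$ in region {\rm(II)}. If $a\in(0,2)$, $\beta=\gamma^{-1/a}$ and $h=\gamma\beta/2$, the point lies in region {\rm(I)} for large $\gamma$, and $\alpha\to a$ as $\gamma\to\infty$.
\end{itemize}
\end{cor}

Thus the decoupling estimate behind \cite{KS} becomes false while replica symmetry still holds.

Section \ref{s3} proves Theorem \ref{main}, and parts i) and ii) of the corollary, assuming Propositions \ref{transfer} and \ref{class}. These are proved in Section \ref{s4}. Theorem \ref{regions} is proved in Section \ref{s5}. The Appendix contains a moment computation at large degree and the bounds on $\alpha$.

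\section{The correlations}\label{s3}

In this section the parameters are strictly replica symmetric. Exponents $s$ lie in $[\alpha/2,2]$, and $\delta_1=\delta\alpha/4$. Constants may depend on the parameters, on $s$ and on $k$, but not on $N$. By a) and Markov's inequality, $\la|Q|\ra+d(\nu_N,\nu)\le3N^{-\delta}$ outside an event whose probability is smaller than any power of $N$. Such events are absorbed in the error terms below.

For every bounded observable $F$,
\begin{equation}\label{gain}
\Av_j\la\ds_jF\ra^2=\la Q\,F(\s^1)F(\s^2)\ra\le\|F\|_\infty^2\la|Q|\ra .
\end{equation}
Hence averaging $|M(A)|$ or $|M(A)|^s$ over a single index of $A$ gives at most $CN^{-\delta_1}$. Put
\[
a_k=\E|M([k])|^s,\qquad\bar a_k=\max_{l\ge k}e^{-l}a_l,\qquad\EE_k=\bar a_{k+1}+N^{-\delta_1}(\bar a_2+1/N).
\]

\subsection{Adding a spin}

Let $G^+$ be $G$ with a new vertex $v$, joined to each old vertex independently with probability $p$. Let $U$ be its neighborhood. Quantities computed in $G^+$ carry a superscript $+$. Fix $k\ge2$ and $J\subset[N]$ with $|J|=k-1$, and set
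\[
y_i=e^{t_i}M(J\cup\{i\})\ \ (i\notin J),\qquad y_i=0\ \ (i\in J),\qquad\pi=\Av_i\delta_{(t_i,y_i)} .
\]
Couple each $\mathbf1_U(u)$ with a Poisson$(p)$ variable $n_u$, independently over $u$ and of $G$, so that they differ with probability at most $p^2$. With $\hat S=\sum n_ut_u$, the pair
\[
\hat t=\psi(\hat S),\qquad\hat y=-w(\hat S)\sum_un_uy_u
\]
has law $\TT\pi$ given $G$. Finally let $y_v^\circ=0$ if $k=2$ and $J\subset U$, and $y_v^\circ=y_v^+$ otherwise. We call $y_v^+-y_v^\circ$ the {\it source}.

\begin{lem}\label{cavity}
For $i\notin J$,
\begin{gather}
\E\big[\Av_u|t_u^+-t_u|+|t_v^+-\hat t|\ \big|\ G\big]\le C\la|Q|\ra^{1/2}+C/N,\label{cav1}\\
\E\big[|y_i^+-y_i|^s+|y_v^\circ-\hat y|^s+|t_i^+-t_i||y_i|^s+|t_v^+-\hat t||\hat y|^s\big]\le C\EE_k .\label{cav2}
\end{gather}
The bound \eqref{cav1} holds without the assumptions of Definition \ref{strict}.
\end{lem}

\begin{proof}
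Replacing $n_u$ by $\mathbf1_U(u)$ costs $C/N$ in \eqref{cav1} and $Ca_k/N$ in \eqref{cav2}, so we make this replacement. Put
\[
S=\sum_{u\in U}t_u,\qquad R=\lambda e^{-S},\qquad P=\prod_{u\in U}(1-\theta e^{t_u}\ds_u).
\]
Then $RP=\lambda\prod_{u\in U}(1-\theta\s_u)\in[0,\lambda]$. Summing over $\s_v$ gives, for a function $F$ of the old spins,
\begin{equation}\label{exact}
\begin{gathered}
m_v^+=\frac{R\la P\ra}{1+R\la P\ra},\qquad\la F\ra^+-\la F\ra=\frac{R\Cov(P,F)}{1+R\la P\ra},\\
\Cov^+(\s_v,F)=(1-m_v^+)\big(\la F\ra^+-\la F\ra\big).
\end{gathered}
\end{equation}
In particular $|t_i^+-t_i|\le C|\la\ds_iRP\ra|$, and
\[
|t_v^+-\psi(S)|\le\lambda|\la P\ra-1|\le C^{|U|}\sum_{B\subset U,\,|B|\ge2}|M(B)| .
\]
All exponential moments of $|U|$ are bounded, so \eqref{gain} gives \eqref{cav1}.

For \eqref{cav2}, let $A=J\cup\{i\}$. By \eqref{exact}, a centered moment of $G^+$ which contains an old index $j$ has the form $\la\ds_jF\ra$, where $F$ is bounded and does not depend on $j$. A given element of $A$ belongs to $U$ with probability $p$. Averaging over another element of $A$, we see that the event $U\cap A\ne\emptyset$ contributes $O(N^{-1-\delta_1})$ to the terms involving $i$. For $k\ge3$, the same argument bounds the contribution of $U\cap J\neq\emptyset$ to $\E|y_v^\circ|^s$; for $k=2$ this contribution is zero. Its contribution to $\E|\hat y|^s$ is $O(a_k/N)$.

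We may thus assume that $U$ avoids the indices under consideration. For a set $L$ of such indices, put
\[
\Delta(L)=\frac{R}{1+R\la P\ra}\sum_{\emptyset\ne B\subset U}\Big(\prod_{u\in B}(-\theta e^{t_u})\Big)\big[M(B\cup L)-M(B)M(L)\big].
\]
Then $\Delta(\emptyset)=0$ and $m_j^+-m_j=\Delta(\{j\})$, and \eqref{exact} gives
\begin{align*}
M^+(A)&=\sum_{L\subset A}\big(M(L)+\Delta(L)\big)\prod_{j\in A\setminus L}\big(-\Delta(\{j\})\big),\\
M^+(J\cup\{v\})&=(1-m_v^+)\sum_{\emptyset\ne L\subset J}\Delta(L)\prod_{j\in J\setminus L}\big(-\Delta(\{j\})\big).
\end{align*}
After multiplication by $e^{t_v^+}$, the terms with $L=J$ and $|B|=1$ in the second line add up to $-\big(w(S)+O(|\la P\ra-1|)\big)\sum_{u\in U}y_u$.

Moments of order one vanish. It follows that $|y_i^+-y_i|$ and $|y_v^+-\hat y|$ are bounded by sums of at most $C^{|U|+1}$ terms, with coefficients at most $C^{|U|+1}$, of two kinds:
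\begin{itemize}
\item one moment of order at least $k+1$;
\item a product of at least two moments of order at least two, one of which has an index occurring in no other factor.
\end{itemize}
All orders are at most $|U|+k$. The first kind contributes $C\bar a_{k+1}$. For the second kind, use exchangeability to average over the unshared index; we may assume $|U|\le N/2$. By \eqref{gain} the contribution is $CN^{-\delta_1}\bar a_2$. The last two terms of \eqref{cav2} are bounded in the same way, since each moment in the bound for the $t$-difference has an unshared index in $U$.
\end{proof}

We next record two properties of $\TT$. Let $\mathsf A$ be an even, nonnegative, subadditive function, and put $\mathsf A_a=\mathsf A(y_a)$. If $\mathsf A_1$ is the largest of these numbers, then $|\mathsf A(\sum y_a)-\mathsf A_1|\le\sum_{a>1}\mathsf A_a$. Therefore
\begin{equation}\label{cross}
\Big|\mathsf A\Big(\sum_{a\le r}y_a\Big)^2-\sum_{a\le r}\mathsf A_a^2\Big|\le(r+2)\sum_{a\ne a'}\mathsf A_a\mathsf A_{a'},\qquad\text{so}\qquad|\Gamma_s(\pi)|\le C\pi(|y|^{s/2})^2 .
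\end{equation}
If $\pi$ has first marginal $\mu$, the Mecke formula for Poisson processes and $K_s\varphi_s=\rho(s)\varphi_s$ give
\begin{equation}\label{mecke}
\TT\pi(\varphi_s|y|^s)=\big(\rho(s)+O(d(\mu,\nu))\big)\,\pi(\varphi_s|y|^s)-\Gamma_s(\pi).
\end{equation}
Both statements remain true for vector-valued $y$, if $|\cdot|$ is replaced by an absolutely homogeneous function $\|\cdot\|$ such that $\|\cdot\|^{s/2}$ is subadditive.

Let $\Theta$ be a function of the graph which is invariant under relabellings of the sites outside $J$. Since $i$ and $v$ are exchangeable in $G^+$,
\begin{equation}\label{exch}
\E\big[\Theta^+f(t_i^+,y_i^+)\big]=\E\big[\Theta^+f(t_v^+,y_v^+)\big].
\end{equation}
We will repeatedly use Lemma \ref{cavity} to turn the left side into $\E[\Theta\pi(f)]$, and the right side into $\E[\Theta\TT\pi(f)]$ plus a source term. Take first $\Theta=1$ and $f=\varphi_s|y|^s$. Using
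\begin{equation}\label{diff}
\big||y|^s-|y'|^s\big|\le|y-y'|^{s/2}\big(|y|^{s/2}+|y'|^{s/2}\big)
\end{equation}
and Cauchy--Schwarz, we get the balance equation
\begin{equation}\label{balance}
(1-\rho(s))\,\E\pi(\varphi_s|y|^s)+\E\Gamma_s(\pi)=\E\big[\varphi_s(t_v^+)|y_v^+-y_v^\circ|^s\big]+O\big(\EE_k+\sqrt{\EE_ka_k}\big).
\end{equation}
The source term vanishes for $k\ge3$ and is $O(1/N)$ for $k=2$.

\begin{lem}\label{fix}
Let $D=\pi(|y|^q)^{1/q}$ with $s/2\le q\le s$, and suppose that $\EE_k=o(\E D^s)$ along some sequence of $N$. Let $\tilde\pi$ be the image of $\pi$ under $(t,y)\mapsto(t,y/D)$. Under the measure $\tilde\PP=D^s\PP/\E D^s$, every distributional limit point of $\tilde\pi$ along that sequence is almost surely a fixpoint of $\TT$ with first marginal $\nu$. The same holds for a deterministic $D$, if the $\tilde\pi$ are tight.
\end{lem}

\begin{proof}
Since $\E D^s\ge N^{-2}$ eventually, both $\la|Q|\ra$ and $d(\nu_N,\nu)$ tend to zero in $\tilde\PP$-probability. Subadditivity and \eqref{cav2} give $\E((D^+)^{s/2}-D^{s/2})^2\le C\EE_k$. Hence $\E|(D^+)^s-D^s|=o(\E D^s)$. By Lemma \ref{cavity}, the quantities
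\[
D^+/D-1,\quad\Av_i|y_i^+-y_i|^s/D^s,\quad\Av_i|t_i^+-t_i|,\quad(y_v^+-\hat y)/D,\quad t_v^+-\hat t
\]
tend to zero in $\tilde\PP$-probability. The source does not matter here, as $\tilde\PP(J\subset U)\le p$.

Let $f$ be bounded and Lipschitz, and put $Y=\tilde\pi(f)-\TT\tilde\pi(f)$. This is a bounded, weakly continuous function of $\tilde\pi$, and the $\tilde\pi$ are tight. By exchangeability,
\[
\E\big[(D^+)^sY^+\tilde\pi^+(f)\big]=\E\big[(D^+)^sY^+f(t_v^+,y_v^+/D^+)\big]+O(\E D^s/N).
\]
After division by $\E D^s$, the two sides are $\tilde\E[Y\tilde\pi(f)]+o(1)$ and $\tilde\E[Y\TT\tilde\pi(f)]+o(1)$. So $\tilde\E Y^2\to0$.
\end{proof}

\subsection{Moments above $\alpha$}

\begin{prop}\label{moments}
For $\alpha<s\le2$, one has $\bar a_2\le C/N$ and $\EE_2\le CN^{-1-\delta_1}$.
\end{prop}

\begin{proof}
We claim that for each fixed $k\ge2$,
\begin{equation}\label{step}
a_k\le C\big(\EE_k+\mathbf1_{k=2}/N\big).
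\end{equation}
Otherwise the bracket is $o(a_k)$ along a subsequence. Let $D=\pi(|y|^{s/2})^{2/s}$. Since $\rho(s)<1$, \eqref{balance} and \eqref{cross} give $a_k\le C\E D^s$. Thus Lemma \ref{fix} applies, and $\tilde\E\tilde\pi(|y|^s)\le C$. A limit point is then a fixpoint with first marginal $\nu$, with finite moment of order $s$, and with moment of order $s/2$ equal to one. As $s>\alpha$, this contradicts Proposition \ref{class}.

The average of $\la\ds_{i_1}\cdots\ds_{i_l}\ra^2$ over all $l$-tuples is $\la Q^l\ra$, and at least a fraction $e^{-l}$ of the tuples have distinct entries. So for $l\ge L$ we have $a_l\le(e^l\E\la|Q|^L\ra)^{s/2}$. Choose a constant $L$ for which this gives $\bar a_L=O(N^{-2})$. Applying \eqref{step} for $k=L-1,\dots,3$ yields $\bar a_3\le CN^{-\delta_1}(\bar a_2+1/N)$. The case $k=2$ then gives $\bar a_2\le CN^{-\delta_1}\bar a_2+C/N$, and both claims follow.
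\end{proof}

Letting $s\downarrow\alpha$ and using Jensen's inequality, we obtain
\begin{equation}\label{atalpha}
\bar a_2\le N^{-1+o(1)},\qquad\EE_2\le N^{-1-\delta_1+o(1)}\qquad\text{for }s=\alpha .
\end{equation}

\subsection{The scale}

From now on $k=2$. For $J=\{j\}$ we write $y_{ij}=e^{t_i}c_{ij}$, $y_{jj}=0$, and $\pi_j$ for $\pi$. Put $q=3\alpha/4$ and $D_j=\pi_j(|y|^q)^{1/q}$.

\begin{prop}\label{scale}
\begin{itemize}
\item[i)] $\E D_j^\alpha=O(1/N)$, and $\E|c_{12}|^s=O(N^{-s/\alpha})$ for $0<s<\alpha$.
\item[ii)] $N\Av_jD_j^\alpha$ converges in probability to a positive constant.
\item[iii)] For some $s>\alpha$, the variables $N^{s/\alpha}\Av_jD_j^s$ are tight.
\end{itemize}
\end{prop}

\begin{proof}
{\it Step 1: the source.} For $j\in U$, \eqref{exact} and $\ds_j^2=m_j(1-m_j)+(1-2m_j)\ds_j$ give
\[
y_{vj}^+=-w\Big(\sum_{u\in U}t_u\Big)e^{t_j}m_j(1-m_j)+O\Big(C^{|U|}\sum_{B\subset U,\,|B|\ge2}|M(B)|\Big).
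\]
By \eqref{gain} and a), it follows that for every $s$, boundedly and in probability,
\begin{equation}\label{source}
\E\Big[\sum_{j\in U}\varphi_s(t_v^+)|y_{vj}^+|^s\,\Big|\,G\Big]\to\varsigma_s:=\gamma\,\E\Big[\varphi_s(\psi(t+S))\big(w(t+S)e^tX(1-X)\big)^s\Big]>0 .
\end{equation}
Here $t\sim\nu$ is independent of $S$, and $X=(1-e^{-t})/\theta$. At $s=\alpha$ the first term of \eqref{balance} disappears, and \eqref{atalpha} leaves
\begin{equation}\label{flux}
N\,\E\Gamma_\alpha(\pi_j)\to\varsigma_\alpha .
\end{equation}
In particular $\E D_j^\alpha\ge c/N$, by \eqref{cross}.

{\it Step 2: proof of i).} Use \eqref{exch} with $s=7\alpha/8$, $f=\varphi_s|y|^s$ and $\Theta=D_j^{\alpha/8}$. By \eqref{diff} and \eqref{atalpha}, the substitutions of Lemma \ref{cavity} change $|y|^\alpha$ and $D_j^\alpha$ by $N^{-1-\delta_1/2+o(1)}$ in $L^1$. By H\"older's inequality they change $\Theta f$ by $o(1/N)$. Hence \eqref{mecke} and \eqref{cross} give
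\[
(\rho(s)-1)\,\E\big[D_j^{\alpha-s}\pi_j(\varphi_s|y|^s)\big]\le C\E D_j^\alpha+C/N\le C\E D_j^\alpha .
\]
Apply Lemma \ref{fix} at exponent $\alpha$. Since $\rho(s)>1$, the last bound says that $\tilde\E\tilde\pi_j(|y|^s)\le C$. As $s>q$, every limit point has $q$-th moment one. By Proposition \ref{class} there is only one such fixpoint, and its value of $\Gamma_\alpha$ is a constant $g>0$.

By \eqref{cross}, $\Gamma_\alpha$ is bounded and weakly continuous on laws with $q$-th moment at most one. It is also homogeneous of degree $\alpha$ in $y$. So $\E|\Gamma_\alpha(\pi_j)-gD_j^\alpha|=o(\E D_j^\alpha)$. With \eqref{flux}, this proves
\begin{equation}\label{shape}
\E D_j^\alpha=O(1/N),\qquad\E|\Gamma_\alpha(\pi_j)-gD_j^\alpha|=o(1/N).
\end{equation}
For $\alpha/2\le s<\alpha$, \eqref{atalpha} and Jensen's inequality give $\EE_2=o(N^{-s/\alpha})$. So \eqref{balance} gives $a_2\le C\E D_j^s+o(N^{-s/\alpha})=O(N^{-s/\alpha})$. Smaller $s$ follow from Jensen's inequality.

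{\it Step 3: exceptional rows.} To prove concentration we must insert a function of the whole graph into \eqref{flux}. This requires that sites with unusually large total correlation carry little weight. Fix $\eta=\delta_1/8$ and $s=\min\{\alpha(1+\eta/4),2\}$. View $y_i=(y_{ij})_j$ as a vector, with $\|y_i\|_u=(\Av_j|y_{ij}|^u)^{1/u}$, and put
\[
\chi_i=\|y_i\|_s^s,\qquad\bar\chi=\Av_i\chi_i,\qquad z=N^\eta(\bar\chi+1/N).
\]
Then $\E\bar\chi\le C/N$. Averaging \eqref{cav2} over $j$ shows that the substitutions of Lemma \ref{cavity} change each of $\|y\|_s^s$, $\|y\|_q^s$ and $\|y\|_\alpha^\alpha$ by at most $N^{-1-4\eta+o(1)}$ in $L^1$. The same is true with a Lipschitz weight depending on $t$. We claim that
\begin{equation}\label{hub}
\E(\chi_v^+-z^+)_+\le CN^{-1-\eta/2}.
\end{equation}

Use the exchangeability of $i$ and $v$ for the function $\varphi_s(t)(\chi-z)_+$. The substitutions cost $N^{-1-3\eta+o(1)}$. The source adds at most $x=C|U|/N$ to $\hat\chi=\|\hat y\|_s^s$. It therefore adds at most $x(\hat\chi+x)/z$ to $(\hat\chi-z)_+$, and this has mean $O(N^{-1-\eta})$. Next, for $\mathsf A_1\ge\dots\ge\mathsf A_r\ge0$,
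\[
\Big(\Big(\sum\mathsf A_a\Big)^2-z\Big)_+\le(\mathsf A_1^2-z)_++2r^2z^{-1/2}\mathsf A_1^2\sum_{a>1}\mathsf A_a ,
\]
because the left side vanishes unless $r\mathsf A_1>\sqrt z$. Apply this to the numbers $\chi_u^{1/2}$, taken with multiplicities $n_u$, and use $(w^s\chi-z)_+\le w^s(\chi-z)_+$. As in \eqref{mecke}, we find
\[
(1-\rho(s)-o(1))\,\E\big[\varphi_s(t_i)(\chi_i-z)_+\big]\le C\E\big[\bar\chi^{3/2}z^{-1/2}\big]+CN^{-1-\eta}\le CN^{-1-\eta/2}.
\]
Since $\E(\chi_v^+-z^+)_+=\E(\chi_i^+-z^+)_+$, this proves \eqref{hub}.

{\it Step 4: proof of ii) and iii).} Put $Y=N\Av_jD_j^\alpha$, which is tight by i). Let $f\ge0$ be Lipschitz with compact support. Let $\omega\ge0$ be a Lipschitz cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
\[
\Theta=f(Y)\,\omega(N^{1-\eta}\bar\chi).
\]
The second factor is $1$ with probability tending to one, and $\E|\Theta^+-\Theta|\le N^{-4\eta+o(1)}$. If $\Theta^+\neq\Theta$, one of $\bar\chi,\bar\chi^+$ is at most $2N^{\eta-1}$. Thus $\E[z^+|\Theta^+-\Theta|]\le N^{-1-2\eta+o(1)}$, and \eqref{hub} gives
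\begin{equation}\label{tilt}
\E\big[(\chi_v^++\bar\chi^+)|\Theta^+-\Theta|\big]\le CN^{-1-\eta/2}.
\end{equation}

Now use \eqref{exch} for $\varphi_\alpha|y|^\alpha$, averaged over $i$ and $j$. Since $|y|^\alpha\le1/N+N^{\eta/4}|y|^s$, \eqref{tilt} allows us to replace $\Theta^+$ by $\Theta$ at a cost of $o(1/N)$. The derivation of \eqref{flux} then gives $\E[\Theta(N\Av_j\Gamma_\alpha(\pi_j)-\varsigma_\alpha)]\to0$. By \eqref{shape}, $\E[f(Y)(gY-\varsigma_\alpha)]\to0$. As $f$ is arbitrary, $Y\to\varsigma_\alpha/g$ in probability, which is ii).

For iii), take $f=1$ near $\varsigma_\alpha/g$ and use \eqref{exch} for $\varphi_s\|y\|_q^s$. The function $\|\cdot\|_q^{s/2}$ is subadditive, and the source has $\E\|\cdot\|_q^s=O(N^{-s/q})$. Separate the source by $(x+x')^2\le(1+\epsilon)x^2+C_\epsilon x'^2$, with $(1+\epsilon)\rho(s)<1$. Then \eqref{tilt}, \eqref{mecke} and \eqref{cross} give
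\[
\E\big[\Theta\Av_i\|y_i\|_q^s\big]\le C\E\big[\Theta(\Av_i\|y_i\|_q^{s/2})^2\big]+CN^{-1-\eta/2}+CN^{-s/q}.
\]
Since $c_{ij}=c_{ji}$, the numbers $\|y_i\|_q$ and $D_i$ agree up to a bounded factor. On the support of $\Theta$ the variable $Y$ is bounded, so the right side is $O(N^{-s/\alpha})$. This proves iii).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The statement about $|A|\ge3$ follows from \eqref{atalpha}. Put $z_{ij}=N^{1/\alpha}e^{t_i+t_j}c_{ij}$. By Proposition \ref{scale} the array $(t_i,z_{ij})$ is tight. Take a subsequential limit. It is an infinite symmetric exchangeable array, which we index by $\mathbb Z$ and denote by the same letters.

For a finite set $J$, let $\Pi_J$ be the limiting empirical law of $(t_i,(z_{ij})_{j\in J})$, given by de Finetti's theorem. Lemma \ref{fix} applies with $s=\alpha$ and $D=N^{-1/\alpha}$, and its proof is unchanged for finitely many columns $j$ at once. Also, $\TT$ commutes with linear maps of $y$. So $\Pi_J$ is almost surely a fixpoint of $\TT$ with first marginal $\nu$. Its $q$-th moment is finite by Proposition \ref{scale}.

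By Proposition \ref{class}, for every $\xi\in\R^J$ the pair $(t,\xi\cdot z)$ has law $\pi^{b(\xi)}$ under $\Pi_J$, where
\[
b(\xi)=c_0\Big(\lim\Av_i\Big|\sum_j\xi_jz_{ij}\Big|^q\Big)^{\alpha/q},\qquad c_0=\big(\E|W^{1/\alpha}Z|^q\big)^{-\alpha/q}.
\]
The limit may be taken along any fixed infinite set of indices. The continuous function $e^{-b(\xi)}$ is the limit of the characteristic functions $(\E_We^{-Wb(\xi)/n})^n$. It is therefore the characteristic function of a symmetric $\alpha$-stable vector. By the spectral representation of such vectors \cite[Chapter 2]{ST},
\begin{equation}\label{spectral}
b(\xi)=\int|\xi\cdot x|^\alpha\,\Sigma_J(dx)
\end{equation}
for a finite measure $\Sigma_J$ on the unit sphere. Let $b_j$ be the value of $b$ at the $j$-th unit vector. By Proposition \ref{scale}-i), $e^{-\alpha t_j}b_j$ is the limit of $c_0ND_j^\alpha$, jointly with the array, and $\E b_j<\infty$.

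We claim that
\begin{equation}\label{additive}
b(\xi)=\sum_jb_j|\xi_j|^\alpha .
\end{equation}
For $a\le0$ consider the row $\zeta_a=(z_{aj})_{j\ge1}$. Let $\Pi$ be the limiting empirical law of the pairs $(t_a,\zeta_a)$. Let $\mathcal H$ be the $\sigma$-field generated by $\Pi$ and by the subarray with positive indices. Given $\mathcal H$, the pairs are independent with law $\Pi$. By what we have shown, $\Pi=\TT\Pi$, and $\Pi$ is invariant under $\zeta\mapsto-\zeta$.

Put $\|\zeta\|^\alpha=c_0(\limsup\Av_j|\zeta_j|^q)^{\alpha/q}$. The symmetry of the array gives $\|\sum\xi_a\zeta_a\|^\alpha=b(\xi)$. Since $\Pi(\|\zeta\|^\alpha)<\infty$ and $\rho(\alpha)=1$, \eqref{mecke} forces $\Gamma_\alpha(\Pi)=0$. In the definition of $\Gamma_\alpha(\Pi)$ we may multiply the rows by independent signs $\epsilon_a$. Now
\[
\E_\epsilon\Big|\sum\epsilon_ax_a\Big|^\alpha\le\Big(\sum x_a^2\Big)^{\alpha/2}\le\sum|x_a|^\alpha,
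\]
and the last inequality is strict if two coordinates are nonzero. Every value of $r$ has positive probability, so \eqref{spectral} shows that $\Sigma_J$ is carried by the coordinate axes for every finite set $J$ of rows. Exchangeability gives \eqref{additive} in general.

By \eqref{additive}, $\Pi$ is the law of $\big(t,((Wb_j)^{1/\alpha}Z_j)_{j\ge1}\big)$ with independent $Z_j$. In this representation the law of large numbers gives $\|\zeta\|^\alpha=bW$, for an $\mathcal H$-measurable $b$. Averaging over rows,
\[
\lim\Av_ae^{-\alpha t_a}b_a=b\,\E[e^{-\alpha t}W].
\]
By Proposition \ref{scale}-ii) and iii), the left side is a positive constant which does not depend on the subsequence. Hence so is $b$.

We have shown that, given all $t_j,b_j,z_{jj'}$ with positive indices, $(t_0,b_0,(z_{0j})_j)$ has the law of $(t,bW,((Wb_j)^{1/\alpha}Z_j)_j)$. Set $W_j=b_j/b$ and add one index at a time, using exchangeability. This gives $z_{ij}=(bW_iW_j)^{1/\alpha}Z_{ij}$ in law, jointly with the $t_i$, and proves the theorem. \hfill$\square$

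\begin{proof}[Proof of Corollary \ref{cor}-i) and ii)]
For $s<\alpha$, combine Theorem \ref{main} with Proposition \ref{scale}-i). For $s=\alpha$, use Fatou's lemma and $\E|Z|^\alpha=\infty$. For $s>\alpha$ the upper bound is Proposition \ref{moments}. The lower bound follows from \eqref{exch} and \eqref{source}, which give $N\E[\varphi_s(t_i)|y_{ij}|^s]\ge\varsigma_s-o(1)$. Part ii) follows from i) if $\alpha\ge1$, and from Proposition \ref{moments} with $s=1$ if $\alpha<1$.
\end{proof}

\section{The $\TT$-operator, and its fixpoints}\label{s4}

\begin{proof}[Proof of Proposition \ref{transfer}]
Consider the positive functions $f$ with $f(0)=1$ and $\Lip(\log f)\le s/(1-\bar w)$. They form a convex compact subset of $C(I)$, which by \eqref{w} is preserved by $f\mapsto K_sf/K_sf(0)$. Schauder's theorem gives $\varphi_s$. By positivity, its eigenvalue is $\lim\|K_s^n1\|_\infty^{1/n}=\rho(s)$. This formula shows that $\log\rho$ is convex, that $\rho(s')\le\bar w^{s'-s}\rho(s)$ for $s'>s$, and that
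\begin{equation}\label{rho}
\gamma\inf_t\E\,w(t+S)^s\le\rho(s)\le\gamma\sup_t\E\,w(t+S)^s .
\end{equation}
The remaining claims follow.
\end{proof}

We need $K_s$ for complex $s$ as well. It is an analytic family of operators on $\Lip(I)$ for $\operatorname{Re}s>0$.

\begin{lem}\label{aperiodic}
Let $\omega\in\R$ and $\epsilon\in\{0,1\}$. The operator $1-(-1)^\epsilon K_{\alpha+i\omega}$ is invertible on $\Lip(I)$ unless $\omega=\epsilon=0$. In that case its range is closed and has codimension one.
\end{lem}

\begin{proof}
Let $Pf=(-1)^\epsilon K_{\alpha+i\omega}(\varphi_\alpha f)/\varphi_\alpha$. By \eqref{w},
\[
\|Pf\|_\infty\le\|f\|_\infty,\qquad\Lip(Pf)\le\bar w\Lip(f)+C\|f\|_\infty .
\]
By Hennion's theorem \cite{H}, these inequalities imply that the essential spectral radius of $P$ on $\Lip(I)$ is less than one. So $1-P$ is Fredholm of index zero, and it suffices to find its kernel.

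Let $Pf=f$ and $\|f\|_\infty=1$. If $|f(t)|=1$, then $f(t)=(-1)^\epsilon w(t+u)^{i\omega}f(\psi(t+u))$ for every $u$ in the support of $S$. The closed set $\{|f|=1\}$ is thus invariant under the contraction $t\mapsto\psi(t+u)$, and contains its fixed point $t_u$. Consequently $w(t_u+u)^{i\omega}=(-1)^\epsilon$. With $R_u=\lambda e^{-t_u-u}$, the equation $t_u=\psi(t_u+u)$ gives
\[
w(t_u+u)=\theta\lambda e^{-u}(1+R_u)^{-2}.
\]
The support of $S$ contains all multiples $nu_0$ of some $u_0>0$. The second differences of the sequence $2\omega\log(1+R_{nu_0})$ therefore lie in $2\pi\mathbb Z$. The sequence tends to zero, so it is eventually affine, hence eventually zero. As $R_u>0$, we get $\omega=0$, and then $\epsilon=0$.

In that case $P$ is a Markov operator. By the same argument, a real invariant function attains both its maximum and its minimum at $t_0$. The kernel consists of the constants.
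\end{proof}

\begin{proof}[Proof of Proposition \ref{class}]
Consider the laws of $(t,W)$ with $t\sim\nu$, $W\ge0$, $\E\varphi_\alpha(t)W=1$ and $\E\varphi_{2\alpha}(t)W^2\le C_0$. The recursion in i) preserves the first expectation, and bounds the new value of the second by $\rho(2\alpha)C_0+C$. For large $C_0$ it maps this convex, weakly compact set continuously into itself. So it has a fixpoint, which we rescale to $\E W=1$. By stability of $Z$, every $\pi^b$ is a fixpoint of $\TT$.

We now show that a fixpoint $\pi$ as in ii) satisfies $\Gamma_\alpha(\pi)\ge0$, and is determined by this number. Since $\Gamma_\alpha(\pi^b)=b\Gamma_\alpha(\pi^1)$ and $\pi^1\ne\pi^0$, this proves ii). Uniqueness in i) then follows from $\pi^1(f(t)e^{i\xi y})=\E f(t)e^{-|\xi|^\alpha W}$. Put
\[
\KK F(t,y)=\gamma\,\E F\big(\psi(t+S),-w(t+S)y\big),\qquad\Lambda_x(F)=x^\alpha\int F(t,y/x)\,d\pi .
\]

{\it Step 1: a tail bound.} Let $F_0=\varphi_\alpha(t)(1\wedge|y|)^\alpha$ and $\Phi=\KK F_0-F_0$. Then $\Phi$ is bounded and continuous, and vanishes for $|y|\le1$. Since $\KK F_0\ge\varphi_\alpha\min\{|y|,1/\bar w\}^\alpha$, it is nonnegative, and bounded away from zero for $|y|\ge1/\bar w$. By the fixpoint equation,
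\[
\Lambda_x(\Phi)=\E\,\varphi_\alpha(\psi(S))\Big[\sum_a\big(x\wedge w(S)|y_a|\big)^\alpha-\Big(x\wedge w(S)\Big|\sum_ay_a\Big|\Big)^\alpha\Big].
\]
By \eqref{cross} this is bounded in $x$, and tends to $\Gamma_\alpha(\pi)$ as $x\to\infty$. Hence $\Gamma_\alpha(\pi)\ge0$, and
\begin{equation}\label{tail}
\pi(|y|>x)\le Cx^{-\alpha}\qquad(x>0).
\end{equation}

{\it Step 2: the tail measure.} Let $F=f(t)g(y)$, where $f$ is Lipschitz, $g(0)=0$, and $g,g',g''$ are bounded. Then $|g(\sum y_a)-\sum g(y_a)|\le C\sum_{a\ne a'}(1\wedge|y_a|)(1\wedge|y_{a'}|)$. By \eqref{tail} and $\alpha<2$,
\begin{equation}\label{inv}
|\Lambda_x(\KK F-F)|\le C\|f\|_\infty\,x^\alpha\,\pi(1\wedge|y/x|)^2\to0\qquad(x\to\infty).
\end{equation}
Let $\Lambda$ be a vague limit point of $\Lambda_x$ on $I\times(\R\setminus\{0\})$. By \eqref{tail}, the convergence extends to continuous functions which are $O(1\wedge y^2)$, and $|y|^\alpha\Lambda$ has bounded mass on unit intervals of $\log|y|$. By \eqref{inv}, $\Lambda\KK=\Lambda$.

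Let $\epsilon\in\{0,1\}$, and let $\phi$ be smooth with compact support, not containing $0$ if $\epsilon=0$. For Lipschitz $f$, put
\[
F(t,y)=\int\phi(\omega)f(t)\sgn(y)^\epsilon|y|^{\alpha+i\omega}\,d\omega .
\]
Define $\tilde F$ in the same way, with $(1-(-1)^\epsilon K_{\alpha+i\omega})^{-1}f$ in place of $f$. This is possible by Lemma \ref{aperiodic}. Integration by parts gives $|\tilde F|\le C|y|^\alpha(1+\log^2|y|)^{-1}$, so $\tilde F$ is $\Lambda$-integrable. Also $F=\tilde F-\KK\tilde F$, so $\Lambda(F)=0$.

Consider $f(t)|y|^\alpha\Lambda$ as a measure in the variable $\log|y|$. We have shown that its part which is odd in $y$ vanishes, and that its even part has Fourier transform supported at zero. Having bounded mass on unit intervals, the even part is a multiple of Lebesgue measure. Therefore $\Lambda=\mu(dt)\otimes|y|^{-1-\alpha}dy$ for a finite measure $\mu$.

Invariance now says that $\mu K_\alpha=\mu$. By Lemma \ref{aperiodic} this determines $\mu$ up to a factor, which is fixed by $\Lambda(\Phi)=\Gamma_\alpha(\pi)$. So $\Lambda_x$ converges, and its limit depends only on $\Gamma_\alpha(\pi)$.

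{\it Step 3: the linear part.} Let $F=a(t)(e^{i\ell(t)y}-1)$, with $a$ and $\ell$ Lipschitz and $\ell$ real. Choose $g$ as in Step 2 with $g(y)=y$ on $[-1,1]$. Using c), put $\tilde F=g(y)\,(1+K_1)^{-1}(ia\ell)(t)$. Then $\tilde F-\KK\tilde F=ia\ell y$ for $|y|\le1$, so $F-\tilde F+\KK\tilde F=O(1\wedge y^2)$. By Step 2, $\Lambda_x(F)$ converges to a limit which depends on $\pi$ only through $\Gamma_\alpha(\pi)$. By equicontinuity, the convergence is uniform for $a,\ell$ in bounded subsets of $\Lip(I)$.

{\it Step 4: uniqueness.} Let $\pi,\pi'$ be two fixpoints with the same value of $\Gamma_\alpha$. Let $(S_l,V_l)$ be independent compound Poisson pairs with intensity $\gamma((1-u)\pi+u\pi')$, where $u$ is drawn uniformly from $[0,1]$ for each $l$. Each $S_l$ has the law of $S$. Define
\[
t_l=\psi(t_{l-1}+S_l),\qquad y_l=-w(t_{l-1}+S_l)(y_{l-1}+V_l).
\]
Differentiate $\TT((1-u)\pi+u\pi')$ in $u$, integrate, and iterate the resulting identity. For bounded $F$ this gives
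\begin{equation}\label{lind}
(\pi'-\pi)(F)=\gamma^n\,\E\int F(t_n,y_n)\,(\pi'-\pi)(dt_0,dy_0).
\end{equation}
Here $y_n=L_1y_0+\sum_lL_lV_l$, where $L_l=\prod_{j=l}^n(-w(t_{j-1}+S_j))$ is a function of $t_0$. By \eqref{w}, $\Lip(\log|L_l|)\le C\bar w^{\,l}$ and $\Lip(L_l)\le C\bar w^n$.

Take $F=f(t)e^{i\xi y}$ with $f$ Lipschitz and $\xi\ne0$, and put $a(t_0)=f(t_n)\exp(i\xi\sum L_lV_l)$. The first marginals of $\pi$ and $\pi'$ agree, so the integrand in \eqref{lind} can be replaced by $a(e^{i\xi L_1y_0}-1)$. Let $L=|L_1(0)|\le\bar w^n$ and $Y=\bar w^n\sum|V_l|$. By Step 3 with $x=1/(|\xi|L)$, the absolute value of the inner integral is at most
\[
\varepsilon_n(1+Y)L^\alpha,\qquad\text{for a deterministic sequence }\varepsilon_n\to0 .
\]
If $\alpha\le1$, it is also at most $CL^\alpha(1+|\log L|)$, by \eqref{tail}.

Up to a bounded factor, $\gamma^nL^\alpha\PP$ is a probability measure under which each step has the bounded conditional density $\gamma w(t_{l-1}+S_l)^\alpha\varphi_\alpha(t_l)/\varphi_\alpha(t_{l-1})$, starting from $t_0=0$. Under this measure, each $V_l$ satisfies a tail bound like \eqref{tail}, and $\log L$ has second moment $O(n^2)$. If $\alpha>1$, then $Y$ has mean $O(n\bar w^n)$, and the first bound shows that \eqref{lind} tends to zero. If $\alpha\le1$, the event $Y>1$ has exponentially small probability, and on it we use the second bound. In both cases $\pi'(F)=\pi(F)$, so $\pi'=\pi$.
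\end{proof}

\section{Asymptotic decoupling}\label{s5}

We prove Theorem \ref{regions} in three steps. Assuming that the density $\bar\s=\Av_i\s_i$ concentrates, we first control $Q$ (quenched decoupling) and then $\nu_N$ (annealed decoupling). We then remove the assumption by varying the field.

An event is {\it rare} if its probability under $\E\la\cdot\ra$ is at most $\exp(-N^\delta)$, for some $\delta>0$ and all large $N$. A variable $Y$ is {\it small} if $\{|Y|>N^{-\delta}\}$ is rare for some $\delta>0$. We write $x\cdot x'=N^{-1}\sum x_ix_i'$. We allow a field $h_N=h+O(N^{-1/8})$, which changes $T$ by $O(N^{-1/8})$. In region (I) we put $\tau=e^\beta-1$ and $\kappa=\gamma\tau^2\le1/2$. In region (II) we need the following bounds, proved in the Appendix.

\begin{lem}\label{apriori}
Let $\varepsilon'>0$. In region {\rm(II)}, for $\gamma\ge\gamma_0(\beta,\varepsilon,\varepsilon')$ and outside a rare event,
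\[
|\gamma\theta\bar\s-h-\log\gamma|\le\varepsilon'\log\gamma,\qquad\gamma\theta\,\s^1\cdot\s^2\le\varepsilon'\log\gamma .
\]
\end{lem}

Let $G_n$ be the subgraph induced on $[n]$. Its Gibbs measure has density at most $(1+\lambda)^{N-n}$ with respect to the law of the first $n$ spins in $G$. So rare events stay rare in $G_n$, uniformly for $N-n\le N^{\delta'}$, if $\delta'$ is small enough. Taking $\varepsilon'=1/20$, in region (II) we have for all these $G_n$, outside rare events,
\begin{equation}\label{ap}
\lambda e^{-\gamma\theta\bar\s}\le\gamma^{-0.9},\qquad e^{\gamma\theta^2\s^1\cdot\s^2}\le\gamma^{0.1}.
\end{equation}

\subsection{Quenched decoupling}

\begin{lem}\label{quenched}
In regions {\rm(I)} and {\rm(II)}, suppose that $\bar\s-\mu_N$ is small for some deterministic $\mu_N$. Then $Q$ is small in $G_n$, uniformly for $N-n\le N^{\delta'}$, for some $\delta'>0$.
\end{lem}

\begin{proof}
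We symmetrize with four replicas, as Talagrand does for the Sherrington--Kirkpatrick model. Let $x=\s^1-\s^2$, $x'=\s^3-\s^4$ and $O_n=N^{-1}\sum_{i\le n}x_ix_i'$. Put $v_n=\E\la O_n^{2k}\ra_n$, where $\la\cdot\ra_n$ refers to $G_n$, and $k=\lfloor N^{\delta''}\rfloor$ with $\delta''$ sufficiently small. We show that, for some $\delta>0$ and all $n\ge N-N^{\delta'}$,
\begin{equation}\label{contr}
v_{n+1}\le\tfrac12v_n+N^{-\delta k}.
\end{equation}

Call a term an {\it error} if it is bounded by $CN^{-c}\E\la(|O|+1/N)^{2k-2}\ra$, in either of the two systems and with $c>0$, plus a multiple of the probability of a rare event. By distinguishing whether $|O|\ge N^{-c/4}$, we see that errors are at most $o(v_n+v_{n+1})+N^{-\delta k}$ for some $\delta>0$.

Let $U$ be the neighborhood of $n+1$ in $[n]$, and $Y=\prod_{i\in U}(1-\theta\s_i)$. For a function $F(\s^1,\s^2)$ with values in a Euclidean space, put
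\[
[F]^2=\big\la O_n^{2k-1}\big(F(\s^1,\s^2),F(\s^3,\s^4)\big)\big\ra_n=N^{1-2k}\sum_{i_1,\dots,i_{2k-1}}\big|\la x_{i_1}\cdots x_{i_{2k-1}}F\ra_n\big|^2 .
\]
This defines a seminorm. By symmetry among sites, and summing over the last spin,
\[
v_{n+1}\le\E\frac{\lambda^2[Y^1-Y^2]^2}{(1+\lambda\la Y\ra_n)^4}+\text{error}.
\]
In region (I), Jensen's inequality gives $\lambda(1+\lambda\la Y\ra_n)^{-2}\le(4\la Y\ra_n)^{-1}\le\frac14\prod_{i\in U}e^{\beta m_i}$, with the magnetizations of $G_n$. In region (II) we bound the same factor by $\lambda$. So the fraction is at most $A^2[\tilde Y^1-\tilde Y^2]^2$, where $\tilde Y=\prod_{i\in U}(1+u_i)$ and
\[
\text{(I):}\quad A=\tfrac14,\ \ u_i=e^{-\beta\ds_i}-1;\qquad\qquad\text{(II):}\quad A=\lambda,\ \ u_i=-\theta\s_i .
\]
Put $\zeta=\exp(\gamma\,u\cdot\mathbf1)$. Averaging over $U$ gives $\E_U\tilde Y^1\tilde Y^3=\zeta^1\zeta^3e^{\gamma u^1\cdot u^3}+O(1/N)$. Expanding the exponential, we obtain, up to an error,
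\begin{equation}\label{fock}
\E_U[\tilde Y^1-\tilde Y^2]^2=\sum_{l\ge0}\frac{\gamma^l}{l!}\big[\zeta^1(u^1)^{\otimes l}-\zeta^2(u^2)^{\otimes l}\big]^2 .
\end{equation}
The last difference equals $F_0+F_1+\dots+F_l$, where
\[
F_0=(\zeta^1-\zeta^2)(u^2)^{\otimes l},\qquad F_j=\zeta^1(u^1)^{\otimes(j-1)}\otimes(u^1-u^2)\otimes(u^2)^{\otimes(l-j)}.
\]
We have $u_i^1-u_i^2=-s_ix_i$, with $s_i=\theta e^{\beta m_i}\in[\theta,\tau]$ in (I), and $s_i=\theta$ in (II). The representation of $[\,\cdot\,]^2$ as a sum of squares gives, for $j\ge1$,
\[
[F_j]^2\le\max_is_i^2\ \big\la O_n^{2k}\zeta^1\zeta^3(u^1\cdot u^3)^{j-1}(u^2\cdot u^4)^{l-j}\big\ra_n .
\]
The errors below carry factors $C^l$, which are summable in \eqref{fock}.

In region (II), $\zeta^1-\zeta^2$ is small, so $[F_0]^2$ is an error. By \eqref{ap}, the total coefficient of $v_n$ is at most
\[
\gamma^{-1.8}\,\gamma\theta^2\sum_{l\ge1}\frac{l^2}{l!}(0.1\log\gamma)^{l-1}\le\gamma^{-0.6}<\tfrac13 .
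\]

In region (I), $|u_i|\le\tau$ and $u_i\le-\beta\ds_i+\tau^2/2$. Since $\ds\cdot\mathbf1$ is small, $\zeta\le e^{\kappa/2}+o(1)$ outside a rare event. By the mean value theorem, $\zeta^1-\zeta^2=-\gamma\tilde\zeta\,s\cdot x$, with $\tilde\zeta$ between $\zeta^1$ and $\zeta^2$. Split $s_i=\theta+(s_i-\theta)$. The first part gives an error, because $x\cdot\mathbf1$ is small. For the second, $0\le s_i-\theta\le\tau^2$, and Cauchy--Schwarz in $i$ bounds its squared seminorm by $(e^\kappa+o(1))\kappa^2\tau^{2l}\la O_n^{2k}\ra_n$. Up to $o(1)$, the total coefficient of $v_n$ is therefore at most
\[
\frac{e^\kappa}{16}\sum_{l\ge0}\frac{\kappa^l}{l!}(l+\kappa)^2=\frac{e^{2\kappa}(\kappa+4\kappa^2)}{16}<\frac13 .
\]

This proves \eqref{contr}. Iterating it gives $v_n\le3N^{-\delta k}$ for $N-n\le N^{\delta'}/2$, provided $\delta''<\delta'$. Finally, $(n/N)Q$ is the conditional expectation of $O_n$ given $\s^1,\s^3$. The inequalities of Jensen and Markov conclude the proof.
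\end{proof}

\subsection{Annealed decoupling}

In region (I), let $\mathcal N$ be the set of all laws on $I$. In region (II), let it be the set of laws $\mu$ such that, with $R=\lambda e^{-S}$ built from $\mu$,
\[
\E R^2=\lambda^2\exp\big(-\gamma\mu(1-e^{-2t})\big)\le\gamma^{-3/2}.
\]
The set $\mathcal N$ is convex and compact. Since $\nu_N(1-e^{-2t})=2\theta\la\bar\s\ra-\theta^2\la\s^1\cdot\s^2\ra$, \eqref{ap} shows that $\nu_N\in\mathcal N$ outside a rare event. We cannot rely on $T$ being a contraction. The next lemma uses instead that its one large mode has a negative sign.

\begin{lem}\label{stability}
Let $\nu\in\mathcal N$ be a fixpoint of $T$. Then b) and c) of Definition \ref{strict} hold, and $d(\mu,\nu)\le Cd(\mu,T\mu)^{1/2}$ for all $\mu\in\mathcal N$.
\end{lem}

\begin{proof}
Let $S$ be compound Poisson with intensity $\gamma((1-u)\nu+u\mu)$, where $u$ is uniform on $[0,1]$. Let $L$ be defined like $K_1$, with this $S$, and put $v=L1(0)$. We claim that
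\begin{equation}\label{two}
\gamma\sup_t\E(w\psi)(t+S)\le\tfrac18,\qquad\sup_tL1(t)\le2(1+v).
\end{equation}
In (I) this follows from $w\le\tau/4$, $\psi\le\beta\le\tau$, and $w(t+S)\le e^\beta w(S)\le2w(S)$. In (II), both $w(t+S)$ and $\psi(t+S)$ are at most $R$, and $w(t+S)\le\theta R\le w(S)+2R^2$. So \eqref{two} follows from $\gamma\E R^2\le\gamma^{-1/2}$.

By \eqref{w}, $|w'|\le w\le\psi$. For $\mu=\nu$, \eqref{two} and \eqref{rho} thus give $\rho(2)\le1/8$.

Suppose that $f+cLf=g$ with $c\in[0,1]$. Put $\ell=\Lip f$ and $f_0=f-f(0)$. By \eqref{two}, $|Lf_0|\le\ell/8$, $\Lip(Lf_0)\le\ell/4$ and $c\Lip(L1)\le2(1+cv)$. Hence
\[
(1+cv)|f(0)|\le|g(0)|+\ell/8,\qquad\ell\le\Lip g+2(1+cv)|f(0)|+\ell/4 .
\]
These give $\|f\|_{\Lip}\le C\|g\|_{\Lip}$, uniformly in $c$ and $\mu$. By the method of continuity, $1+L$ is invertible, with a uniform bound. For $\mu=\nu$ this is c).

For any $F$ with Lipschitz derivative, $(T\mu-T\nu)(F)=(\mu-\nu)(\tilde F)$, where $\tilde F(t)=\gamma\E F(\psi(t+S))$ satisfies $\tilde F'=-LF'$. Given $f$, choose $F'=(1+L)^{-1}f'$. Then
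\[
|(\mu-\nu)(f)|=|(\mu-T\mu)(F)|\le C\|f'\|_{\Lip}\,d(\mu,T\mu).
\]
Smoothing a $1$-Lipschitz function at scale $d(\mu,T\mu)^{1/2}$ gives the last claim.
\end{proof}

\begin{lem}\label{annealed}
Under the assumptions of Lemma \ref{quenched}, $T$ has a unique fixpoint $\nu\in\mathcal N$, and $d(\nu_N,\nu)$ is small.
\end{lem}

\begin{proof}
Let $n$ range over the last $K=\lfloor N^c\rfloor$ indices, with $c>0$ sufficiently small. Let $\nu_{(n)}$ be the empirical law of the $t_i$ in $G_n$, and let $t_{(n)}$ be the value at site $n$ in $G_n$. The bound \eqref{cav1} applies to $G_{n-1}$, with an additional error $O(K/N)$. With Lemma \ref{quenched}, it shows that $\max_nd(\nu_{(n)},\nu_N)$ is small. It also shows that the law of $t_{(n)}$ given $G_{n-1}$ is at a small distance from $T\nu_{(n-1)}$.

On the other hand, condition on $G$ up to relabellings of $[n]$. These $\sigma$-fields increase as $n$ decreases, and the conditional law of $t_{(n)}$ is exactly $\nu_{(n)}$.

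Apply Azuma's inequality in both directions of time. The average of $f(t_{(n)})$ over the $K$ indices is then close both to $T\nu_N(f)$ and to $\nu_N(f)$, each martingale error exceeding $\epsilon$ with probability at most $2e^{-K\epsilon^2/C}$. Take $\epsilon=K^{-1/4}$, and a union bound over an $\epsilon$-net, of cardinality $e^{C/\epsilon}$, of the $1$-Lipschitz functions vanishing at $0$. We conclude that $d(\nu_N,T\nu_N)$ is small.

By compactness, $T$ has a fixpoint in $\mathcal N$. Lemma \ref{stability} gives the rest.
\end{proof}

\subsection{Proof of Theorem \ref{regions}}

The function $F(h)=N^{-1}\E\log\mathcal Z$ is convex, with $0\le F'\le1$. Changing the edges at one vertex changes $\log\mathcal Z$ by at most $\log(1+\lambda)$. By Azuma's inequality, at any given field near $h$ we have $|N^{-1}\log\mathcal Z-F|\le N^{-1/3}$ outside a rare event.

Let $u=N^{-1/4}$. The interval $[h,h+N^{-1/8}]$ contains an interval of length $2u$ on which $F'$ increases by at most $CN^{-1/8}$. Call its midpoint $h^+$. At field $h^+$, outside a rare event,
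\[
N^{-1}\log\big\la\exp\big(\pm uN(\bar\s-F'(h^+))\big)\big\ra\le CN^{-3/8}+2N^{-1/3}.
\]
So the event $|\bar\s-F'(h^+)|>N^{-1/16}$ is rare. Choose $h^-\in[h-N^{-1/8},h]$ in the same way.

Lemma \ref{annealed} applies at both fields, with the same $\nu$. Since $\la\bar\s\ra=\nu_N(1-e^{-t})/\theta$, the variable $\bar\s-\nu(1-e^{-t})/\theta$ is small at both of them. For each graph, the law of $\bar\s$ is stochastically increasing in the field. Hence this variable is also small at field $h$. Lemmas \ref{quenched} and \ref{annealed} now give a) at field $h$, and Lemma \ref{stability} gives b) and c). \hfill$\square$

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{apriori}]
We combine the second moment method with concentration, following Frieze \cite{F} and Coja-Oghlan and Efthymiou \cite{CE}. We may assume $\varepsilon'\le\varepsilon/2$. Put
\[
L=\log\gamma,\qquad a=1+h/L\le2/\theta-\varepsilon,\qquad\mu=aL/(\gamma\theta),\qquad u=L^2/(\gamma\theta).
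\]
Let $\mathcal Z_\mu$ be the contribution of configurations with $\lfloor\mu N\rfloor$ occupied sites. For large $N$, $\log\E\mathcal Z_\mu=Nu(a^2/2+o_\gamma(1))$. If $r$ denotes the overlap of two uniformly chosen configurations of this size, then
\[
\frac{\E\mathcal Z_\mu^2}{(\E\mathcal Z_\mu)^2}\le C\,\E e^{N\gamma\theta^2r^2/2},\qquad\PP(r=x)\le(e\mu^2/x)^{xN}.
\]
The concave function $\log(x/(e\mu^2))-\gamma\theta^2x/2$ is nonnegative at $x=e^2\mu^2$ and at $x=\mu$ for large $\gamma$, because $\theta a/2\le1-\theta\varepsilon/2$. So the ratio is at most $CN\exp(e^4\gamma\mu^4N/2)$. Compare the Paley--Zygmund inequality with Azuma's inequality, whose increments are $O(L)$. This gives $\E\log\mathcal Z\ge\log\E\mathcal Z_\mu-O(NL^3\gamma^{-3/2})$. Therefore, outside a rare event,
\begin{equation}\label{lower}
\log\mathcal Z\ge Nu\big(a^2/2-o_\gamma(1)\big).
\end{equation}

For upper bounds we use $x\log(e/x)\le xL+1/\gamma$. The expected weight of the configurations of density $b_1L/(\gamma\theta)$ is at most
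\[
\exp\Big(Nu\big[a^2/2-(b_1-a)^2/2\big]+N/\gamma+o(N)\Big).
\]
Since $1/\gamma=o_\gamma(u)$, Markov's inequality and \eqref{lower} give the first claim. Likewise, pairs with given densities and overlap $cL/(\gamma\theta)$ have expected weight at most
\[
\exp\Big(Nu\big[a^2-c(1-\theta c/2)\big]+3N/\gamma+o(N)\Big).
\]
By the first claim we need only consider $c\le a+\varepsilon/2$, where $1-\theta c/2\ge\theta\varepsilon/4$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}-iii)]
Under \eqref{ks}, \eqref{rho} gives $\rho(1)\le\gamma(e^\beta-1)/4<1$.

For region (II), use the identity $we^{-\psi}=\theta R/(1+R)^2$. With $f(t)=e^{-t}$ it gives $K_1f\ge\gamma\theta\,\E[X(1-X)]f$, where $X$ is the limiting magnetization. Lemma \ref{apriori} then yields $\rho(1)\ge0.9\log\gamma>1$.

Finally let $\beta=\gamma^{-1/a}$ and $h=\gamma\beta/2$. For large $\gamma$ this point lies in region (I), and $\operatorname{Var}S\le\gamma\beta^2\le1/2$. We have
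\[
\E S=\gamma\,\E\psi(S),\qquad\psi(u)=\int_0^\beta\frac{dx}{1+e^{u+x-h}} .
\]
If $\E S-h$ exceeded a large absolute constant, these formulas would give $\E S<\gamma\beta/2=h$, a contradiction. The opposite deviation is excluded in the same way. Thus $|S-h|$ is bounded with probability at least $1/2$, and \eqref{rho} gives $c\gamma\beta^s\le\rho(s)\le C\gamma\beta^s$ for $s\in[0,2]$, with absolute constants. Hence $\alpha\to a$.
\end{proof}

\end{document}
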